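\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KD}{\mathcal{K}_1(\mathbb{D})}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{Sharp Bounds for Weak Orthogonal Greedy Algorithms in Neural Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inexact greedy training of shallow neural networks is analyzed through the weak orthogonal greedy algorithm (WOGA), whose $j$th neuron need only attain a fraction $\gamma_j$ of the maximal correlation. We determine the cost of this relaxation for the $\operatorname{ReLU}^k$ dictionary in $H^m(\Omega)$, where $\Omega\subset\R^d$ is a bounded Lipschitz domain, $m\le k$, and $(\gamma_j)$ is nonincreasing. Let $\alpha=\frac{2(k-m)+1}{2d}$. For smooth convex energies with a minimizer in the unit ball of the variation space, the worst-case energy error over all realizations has exact order $(1+\sum_{j\le n}\gamma_j^2j^{2\alpha})^{-1}$. All realizations converge for all targets in $H^m(\Omega)$ if and only if $\sum_j\gamma_j^2j^{2\alpha}=\infty$. We also prove a lower bound for function approximation with infinitely differentiable targets. It shows that the worst-case error on the variation ball has exact order $\min\{1,\gamma^{-1}n^{-1/2-\alpha}\}$ for a constant parameter $\gamma$, and $n^{\beta-1/2-\alpha}$ for $\gamma_j=j^{-\beta}$ with $0\le\beta<\frac12+\alpha$. For $\beta>\frac12+\alpha$, WOGA can fail to converge to a smooth target.
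\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Greedy algorithms are among the few methods that train shallow neural networks with a guaranteed order of convergence, and they have been applied to elliptic partial differential equations for this reason~\cite{SHJHX}. To minimize a convex energy $E$, the orthogonal greedy algorithm (OGA) repeatedly selects the neuron of a dictionary $\D$ that correlates best with the current gradient, and then minimizes $E$ over the span of the selected neurons. The selection problem is not convex and is solved only approximately in practice. The standard model for an approximate selection is
\begin{equation}\label{eq:weak}
|\langle g_n,\nabla E(u_{n-1})\rangle|\ge\gamma_n\max_{g\in\D}|\langle g,\nabla E(u_{n-1})\rangle|,\qquad \gamma_n\in(0,1],
\end{equation}
which defines the weak orthogonal greedy algorithm (WOGA)~\cite{T00,T15}.

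For function approximation with an arbitrary dictionary, Temlyakov~\cite{T00} proved convergence when $\sum\gamma_j^2=\infty$, and the rate $(1+\sum_{j\le n}\gamma_j^2)^{-1/2}$ on the unit ball of the variation space $\KD$. Dictionaries of small entropy allow faster rates~\cite{SX22,LS}, and weak parameters were included in such estimates through their geometric mean in~\cite{Li,XX,LZ}. For the $\operatorname{ReLU}^k$ dictionary in $H^m(\Omega)$, Xu and Xu~\cite[Theorem~3.1]{XX} proved that
\begin{equation}\label{eq:XX}
E(u_n)-E(u)\lesssim L\,(\gamma_1\cdots\gamma_n)^{-2/n}\,\|u\|_{\KD}^2\,n^{-1-2\alpha},\qquad \alpha=\frac{2(k-m)+1}{2d},
\end{equation}
if $E$ is convex and $L$-smooth with minimizer $u$. Their analysis of discretized and randomized dictionaries rests on this estimate. They also deduced that $\gamma_j=j^{-\beta}$ still gives convergence when $\beta<\frac12+\alpha$.

The available lower bounds do not show whether the dependence on $(\gamma_j)$ in~\eqref{eq:XX} is correct. Those of~\cite{SX24} concern best approximation by networks with bounded coefficients and involve no weak parameters. The examples in~\cite[Section~4]{SX22} and~\cite[Proposition~3.3]{LZ} use exact selection and dictionaries built for the purpose. Spivak and Temlyakov~\cite[Problem~1]{ST} ask which weak parameters guarantee convergence on the variation ball of a prescribed dictionary, and they settle the case of a basis. The difficulty for neural networks is that the dictionary cannot be designed. One has to find, among the actual neurons, a long sequence that satisfies~\eqref{eq:weak} and makes little progress, although all coefficients are optimized without constraint at each step.

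In this paper, we construct such sequences in every dimension. For nonincreasing weak parameters, we obtain the following results on the worst realization of WOGA.
\begin{itemize}
\item The factor $(\gamma_1\cdots\gamma_n)^{-2/n}n^{-1-2\alpha}$ in~\eqref{eq:XX} can be replaced by $(1+\sum_{j\le n}\gamma_j^2j^{2\alpha})^{-1}$. This order is optimal for every such sequence, even among energies with condition number arbitrarily close to one.
\item WOGA converges for every target in $H^m(\Omega)$ if and only if $\sum\gamma_j^2j^{2\alpha}=\infty$.
\item For $E(v)=\frac12\|v-u\|^2$ and a suitable smooth $u$ of unit variation norm, the error after $n$ steps can be at least $c\,(1+\sum_{j\le n}\gamma_j^p)^{-1/p}$, where $1/p=\frac12+\alpha$. Hence the factor $\gamma^{-1}$, the rates for $\gamma_j=j^{-\beta}$, and the threshold $\frac12+\alpha$ in~\cite{XX} are sharp already for function approximation. The threshold value itself gives convergence.
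\end{itemize}
The improved upper bound is a short refinement of the argument in~\cite{LS,XX}. The main work lies in the lower bounds. They use the range theorem for the Radon transform~\cite{Nat} to produce test functions that annihilate prescribed neurons exactly. The idea of bounding ridge approximation of radial functions from below by a quadrature argument goes back to Oskolkov~\cite{Osk}, and Lemma~\ref{lem:W} is a form of the squared-kernel argument of Vyb\'iral~\cite{Vyb}.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:greedy} states the results and proves the upper bound. The test functions are constructed in Section~\ref{sec:test}, and the lower bounds are proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes.

\section{Shallow neural networks}\label{sec:setting}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, and let $k\ge1$ and $0\le m\le k$ be integers. We equip $V=H^m(\Omega)$ with the inner product
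\[
\langle v,w\rangle=\sum_{j=0}^m(v,w)_j,\qquad (v,w)_j=\int_\Omega\nabla^jv\cdot\nabla^jw\,dx,
\]
where $\nabla^jv$ is the full tensor of $j$th derivatives. We write $\|\cdot\|$ for the norm and $|v|_j=(v,v)_j^{1/2}$. With $\sigma_k(t)=\max(t,0)^k$ and $S=S^{d-1}$, the dictionary is the compact set
\[
\D=\{\pm\sigma_k(\omega\cdot x+b):\omega\in S,\ b\in[b_-,b_+]\}\subset V,
\]
where $[b_-,b_+]$ contains $\omega\cdot x$ for all $\omega\in S$ and $x\in\Omega$. The variation norm $\|\cdot\|_{\KD}$ is the gauge of the closed convex hull of $\D$. By Fourier inversion and Taylor's formula, $\KD$ contains the restrictions of all functions in $C_c^\infty(\R^d)$, so it is dense in $V$. We use the exponents
\[
s=\frac{d+1}2+k-m\ge1,\qquad p=\frac ds,\qquad\text{so that}\quad \frac1p=\frac12+\alpha .
\]
Unless stated otherwise, constants depend only on $d,k,m,\Omega$ and $b_\pm$.

The following consequence of the entropy estimates in~\cite{SX24} and of~\cite[Lemma~2.1]{LS} is stated in~\cite[Lemma~2]{XX}.

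\begin{lemma}\label{lem:entropy}
There is $C_0>0$ such that all $v_1,\dots,v_n\in\D$ satisfy
\[
\Big(\prod_{j=1}^n\operatorname{dist}(v_j,\operatorname{span}\{v_1,\dots,v_{j-1}\})\Big)^{1/n}\le C_0n^{-\alpha}.
\]
\end{lemma}

\section{Weak orthogonal greedy algorithms}\label{sec:greedy}

Let $E\colon V\to\R$ be convex and $L$-smooth, that is, $\nabla E$ is $L$-Lipschitz. A \emph{realization} of WOGA is any sequence generated by Algorithm~\ref{alg:woga}. Throughout the paper we assume that
\[
1\ge\gamma_1\ge\gamma_2\ge\dots>0 .
\]

\begin{algorithm}[H]
\caption{WOGA}\label{alg:woga}
\begin{algorithmic}
\State Set $u_0=0$ and $H_0=\{0\}$.
\For{$n=1,2,\dots$}
\State Select any $g_n\in\D$ that satisfies~\eqref{eq:weak}.
\State Let $u_n$ minimize $E$ over $H_n=\operatorname{span}\{g_1,\dots,g_n\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

When $E(v)=\frac12\|v-u\|^2$, we speak of \emph{function approximation with target $u$}. For $m=1$, this is the Ritz method for the Neumann problem for $-\Delta+1$. For $n\in\mathbb N\cup\{\infty\}$, we put
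\[
\Lambda_n=1+\sum_{j\le n}\gamma_j^2j^{2\alpha},\qquad \Theta_n=1+\sum_{j\le n}\gamma_j^p .
\]

Let $\bar g_j$ be the component of $g_j$ orthogonal to $H_{j-1}$. Passing to a subsequence can only increase the distances in Lemma~\ref{lem:entropy}. The inequality of arithmetic and geometric means therefore gives, for every finite index set $I$,
\begin{equation}\label{eq:subset}
\sum_{j\in I}\|\bar g_j\|^{-2}\ge C_0^{-2}|I|^{1+2\alpha}.
\end{equation}

\begin{lemma}\label{lem:count}
In function approximation with a target of norm at most $2$, let $r_j$ denote the residuals. For $T>0$, at most $(2C_0/T)^p$ indices satisfy $|\langle r_{j-1},g_j\rangle|\ge T$.
\end{lemma}
\begin{proof}
Each such step lowers $\|r_j\|^2$ by at least $T^2\|\bar g_j\|^{-2}$. Apply~\eqref{eq:subset} and $1+2\alpha=2/p$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $E$ be convex and $L$-smooth. Every realization of WOGA satisfies
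\[
E(u_n)-E(v)\le\frac{2LC_0^2\|v\|_{\KD}^2}{\Lambda_n-1},\qquad v\in\KD,\ n\ge1 .
\]
If $E$ has a minimizer $u\in\KD$, then $E(u_n)-E(u)\le4LC_0^2\|u\|_{\KD}^2\Lambda_n^{-1}$.
\end{theorem}
\begin{proof}
We may assume that $E(u_n)>E(v)$, so that $v\neq0$. Put $\Delta_j=(E(u_j)-E(v))/(2L\|v\|^2_{\KD})$, which is positive for $j\le n$. Since $\nabla E(u_{j-1})\perp H_{j-1}$, convexity and~\eqref{eq:weak} give
\[
|\langle g_j,\nabla E(u_{j-1})\rangle|\ge\gamma_j\,(E(u_{j-1})-E(v))/\|v\|_{\KD}.
\]
A line search along $\bar g_j$ then yields the recursion $\Delta_j\le\Delta_{j-1}-\gamma_j^2\|\bar g_j\|^{-2}\Delta_{j-1}^2$ of~\cite{XX}. Hence $1/\Delta_n\ge\sum_{j\le n}\gamma_j^2\|\bar g_j\|^{-2}$, as in~\cite[Lemma~3.5]{LZ}. By~\eqref{eq:subset}, the partial sums of $\|\bar g_j\|^{-2}$ dominate those of $C_0^{-2}j^{2\alpha}$. As $\gamma_j^2$ is nonincreasing, summation by parts gives the first claim. For the second, we also use $E(u_n)-E(u)\le\frac L2\|u\|^2\le\frac L2C_0^2\|u\|^2_{\KD}$.
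\end{proof}

Our main results are the next two theorems, which are proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:ls}
There is $c>0$ with the following property. For every nonincreasing $(\gamma_j)$ and every $n\in\mathbb N\cup\{\infty\}$ with $\Theta_n<\infty$, there are a nonzero $u\in C^\infty(\overline\Omega)\cap\KD$ and a realization of WOGA for function approximation with target $u$ such that
\[
\|u-u_j\|\ge c\,\Theta_n^{-1/p}\|u\|_{\KD}\qquad\text{for all finite } j\le n .
\]
\end{theorem}

\begin{theorem}\label{thm:convex}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For every nonincreasing $(\gamma_j)$ and every $n\in\mathbb N\cup\{\infty\}$ with $\Lambda_n<\infty$, there are a $(1-\delta)$-strongly convex, $(1+\delta)$-smooth energy $E$ with a nonzero minimizer $u\in C^\infty(\overline\Omega)\cap\KD$, and a realization of WOGA, such that
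\[
E(u_j)-E(u)\ge\frac{1-\delta}2\|u-u_j\|^2\ge c_\delta\,\Lambda_n^{-1}\|u\|_{\KD}^2\qquad\text{for all finite } j\le n .
\]
These iterates are also produced by WOGA for function approximation with some target $\tilde u\in V$, and $\inf_{j\le n}\|\tilde u-u_j\|>0$.
\end{theorem}

Thus the order in Theorem~\ref{thm:upper} is exact. We record two further consequences.

\begin{corollary}\label{cor:criterion}
For nonincreasing $(\gamma_j)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_j\gamma_j^2j^{2\alpha}=\infty$.
\item[(ii)] $E(u_n)\to\inf_VE$ for every convex $E$ with Lipschitz gradient and every realization.
\item[(iii)] In function approximation, every realization converges to the target, for every target in $V$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} and the density of $\KD$ show that (i) implies (ii), of which (iii) is a special case. Theorem~\ref{thm:convex} with $n=\infty$ shows that (iii) implies (i).
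\end{proof}

\begin{corollary}\label{cor:rates}
In function approximation, let $\mathcal E_n$ be the supremum of $\|u-u_n\|$ over $\|u\|_{\KD}\le1$ and all realizations.
\begin{enumerate}
\item[(i)] If $\gamma_j=\gamma$, then $\mathcal E_n\asymp\min\{1,\gamma^{-1}n^{-1/2-\alpha}\}$, uniformly in $\gamma$ and $n$.
\item[(ii)] If $\gamma_j=j^{-\beta}$ with $0\le\beta<\frac12+\alpha$, then $\mathcal E_n\asymp n^{\beta-1/2-\alpha}$, with constants depending on $\beta$.
\item[(iii)] If $\beta=\frac12+\alpha$, then $\mathcal E_n\lesssim(\log2n)^{-1/2}$. If $\beta>\frac12+\alpha$, some realization fails to converge to some target in $C^\infty(\overline\Omega)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:ls} give $\Theta_n^{-1/p}\lesssim\mathcal E_n\lesssim\Lambda_n^{-1/2}$, and it remains to evaluate the sums. For the last claim, note that $\Theta_\infty<\infty$.
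\end{proof}

\begin{remark}\label{rem:scope}
H\"older's inequality gives $\Theta_n^{1/p}\lesssim(\log2n)^\alpha\Lambda_n^{1/2}$. For a general nonincreasing sequence, we therefore determine $\mathcal E_n$ only up to a factor of at most $C(\log2n)^{\alpha}$. For finite $n$, the examples depend on $n$. The energy in Theorem~\ref{thm:convex} is not quadratic. Finally, the lower bounds limit what can be deduced from~\eqref{eq:weak} alone, and a particular solver for the selection problem may perform better.
\end{remark}

\section{Test functions}\label{sec:test}

The realization behind Theorem~\ref{thm:ls} restricts the biases to a union of short intervals. It moves their right endpoints, which we call \emph{fronts}, by a small amount $h$ only when no acceptable neuron remains. We shall show that such a move uses up many steps on average. The tool is a test function that annihilates all neurons behind the old fronts and is close to a superposition of neurons behind the new ones.

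\subsection{Radon transform}

Fix a ball $B=B(x_0,R)$ with $\overline B\subset\Omega$, and put $g_{\omega,t}(x)=\sigma_k(\omega\cdot(x-x_0)-t)$. Every element of $\D$ has the form $\pm g_{\omega,t}$, and $g_{\omega,t}\in\D$ for $|t|\le R$. Let $d\omega$ be the uniform probability measure on $S$, and fix an integer $N\ge2s+m+2$. For functions on $S\times\R$, we write
\[
\hat f(\omega,\xi)=\int_\R f(\omega,t)e^{-\ii\xi t}dt,\qquad [f]_\sigma^2=\int_S\int_\R|\xi|^{2\sigma}|\hat f|^2\,d\xi\,d\omega ,
\]
and $|\partial|^\sigma$ denotes the Fourier multiplier $|\xi|^\sigma$.

A \emph{density} is a function $a\in L^2(S\times\R)$, supported in $S\times[0,R]$, with $\int a(\omega,t)t^jdt=0$ for $0\le j<N$. It defines
\[
\T a=\int_S\int_\R a(\omega,t)\,g_{\omega,t}\,dt\,d\omega,\qquad \|\T a\|_{\KD}\le\|a\|_{L^1}.
\]

Let $J=[t_0-R_0,t_0+R_0]\subset(0,R)$ be one of two fixed intervals specified below. Put $t(\theta)=t_0+R_0\cos\theta$ and $\rho(\theta)=|\sin\theta|^{2N+1}$ for $\theta\in\mathbb T=\R/2\pi\mathbb Z$. A \emph{profile} is a smooth function $G(\omega,\theta)$ that is polynomial in $\omega$ and even in $\theta$. Its norm in $L^2(S;H^\sigma(\mathbb T))$ is denoted by $\|G\|_\sigma$. Derivatives and Fourier modes of profiles always refer to $\theta$. Define
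\[
f_G(\omega,t(\theta))=\rho(\theta)G(\omega,\theta),\qquad f_G(\omega,t)=0\quad\text{for }t\notin J .
\]
Each derivative in $t$ costs at most two powers of $\sin\theta$. Hence $f_G$ is of class $C^N$, and interpolation between the Sobolev orders $0$ and $N$ gives
\begin{equation}\label{eq:transfer}
[f_G]_\sigma\lesssim\|G\|_\sigma,\qquad0\le\sigma\le N .
\end{equation}
Let $D_0=2N+2m+2$. A profile is \emph{admissible} if it is a finite sum of profiles each of which, for some integer $D\ge0$, has degree at most $D$ in $\omega$ and no Fourier mode of order at most $D+D_0$.

\begin{lemma}\label{lem:radon}
Every density satisfies $|\T a|_j\lesssim[a]_{j-m-s}$ for $0\le j\le m$. There are a constant $c_*>0$ and a linear map $G\mapsto z_G\in V$ on admissible profiles such that, for all $(\omega,t)\in S\times\R$ and all densities $a$,
\begin{align}
(z_G,g_{\omega,t})_m&=f_G(\omega,t)+(-1)^{k+1}f_G(-\omega,-t),\label{eq:pair}\\
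|z_G-c_*\T a|_m&\lesssim[f_G-|\partial|^{-2s}a]_s .\label{eq:rep}
\end{align}
\end{lemma}
\begin{proof}
Put $Q=(\ii\xi)^{-k-1}\hat a$. The vanishing moments give
\begin{equation}\label{eq:fourier}
\T a(x_0+x)=\frac{k!}{2\pi}\int_S\int_\R Q(\omega,\xi)e^{\ii\xi\omega\cdot x}\,d\xi\,d\omega .
\end{equation}
The $d$-dimensional Fourier transform of this function at $\xi\omega$, $\xi>0$, is a positive constant times $\xi^{1-d}(Q(\omega,\xi)+Q(-\omega,-\xi))$. Plancherel's theorem gives the first claim.

We use the Helgason--Ludwig theorem~\cite[Theorem~II.4.2]{Nat}. It states that a smooth even function on $S\times\R$, which vanishes for $|t|\ge R'$ and whose $j$th moment in $t$ is a homogeneous polynomial of degree $j$ in $\omega$ for each $j\ge0$, is the Radon transform of a smooth function vanishing for $|x|\ge R'$. For $d=1$ the statement is trivial.

Consider one summand $G$ with its integer $D$, and let $f=f_G$. Since $\rho\sin\theta=\sin^{2N+2}\theta$ on $[0,\pi]$, the moments of $f$ vanish up to order $D+2m$. Suppose first that $f$ is smooth, and let
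\[
P=\frac{(-1)^{m+k+1}}{k!}\,\partial_t^{\,k+1-2m}f ,
\]
where a negative power means the compactly supported antiderivative. The $j$th moment of $P(\omega,t)+P(-\omega,-t)$ vanishes for $j\le D$. For $j>D$, it is a polynomial of degree at most $D$ with the parity of $j$, and so agrees on $S$ with a homogeneous polynomial of degree $j$. Thus $P(\omega,t)+P(-\omega,-t)$ is the Radon transform, centered at $x_0$, of some $z\in C_c^\infty(B)$.

Now $(z,g_{\omega,t})_m=\int g_{\omega,t}(-\Delta)^mz$, and the Radon transform turns $\Delta$ into $\partial_t^2$. Integrating by parts $k+1$ times gives~\eqref{eq:pair}. Moreover, $k!\,\hat P=|\xi|^{1-d}(\ii\xi)^{-k-1}|\xi|^{2s}\hat f$. By the Fourier slice theorem, $z$ is a constant $c_*>0$ times the function~\eqref{eq:fourier} with $\hat a$ replaced by $|\xi|^{2s}\hat f$. This proves linearity and, by Plancherel's theorem, \eqref{eq:rep}. For $f$ of class $C^N$, we mollify in $t$, which preserves the degree and the vanishing moments, and pass to the limit in $H_0^m(B)$.
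\end{proof}

In particular, $|z_G|_m\lesssim\|G\|_s$ and $(z_G,\T a)_m=\iint af_G$. Writing $(r,\T a)_m=\langle r,\T a\rangle-\sum_{j<m}(r,\T a)_j$, we also obtain, for every $r\in V$ and every density $a$,
\begin{equation}\label{eq:basic}
|(r,z_G)_m|\lesssim\|a\|_{L^1}\sup_{(\omega,t)\in\operatorname{supp}a}|\langle r,g_{\omega,t}\rangle|+\|r\|\Big([f_G-|\partial|^{-2s}a]_s+\sum_{j=1}^m[a]_{-s-j}\Big).
\end{equation}

\subsection{Polynomial multipliers and multiscale estimates}

The first lemma annihilates any finite set of neurons, however closely they cluster.

\begin{lemma}\label{lem:W}
Let $\G\subset\D$ be finite and let $D\ge1$ be an integer. There is a profile $W$, of degree at most $2D$ in $\omega$ and of trigonometric degree at most $2D$ in $\theta$, such that
\[
0\le W\le1,\qquad \int_S\int_{\mathbb T}W\,d\theta\,d\omega\lesssim|\G|D^{-d},
\]
and $(z_{(1-W)G},g)_m=0$ for all $g\in\G$ and all profiles $G$ for which $(1-W)G$ is admissible.
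\end{lemma}
\begin{proof}
Represent each element of $\G$ as $\pm g_{\omega,t}$. Let $Y\subset S\times\mathbb T$ consist of the points $(\omega',\theta)$ for which $(\omega',t(\theta))=\pm(\omega,t)$ for one of these pairs. Then $|Y|\le2|\G|$, and $Y$ is invariant under $\theta\mapsto-\theta$.

Consider the polynomials of degree at most $D$ in $\omega$ and trigonometric degree at most $D$ in $\theta$, as a subspace of $L^2$ for the uniform probability measure. Its dimension is $n_D\gtrsim D^d$. By invariance under the transitive group $O(d)\times\mathbb T$, every orthonormal basis satisfies $\sum_iv_i^2\equiv n_D$. Let $v_1,\dots,v_l$, $l\le|Y|$, be an orthonormal basis of the span of the reproducing kernels at the points of $Y$, and put $W=n_D^{-1}\sum_{i\le l}v_i^2$. Then $0\le W\le1$, the mean of $W$ is $l/n_D$, and $W$ is even in $\theta$. The remaining basis functions vanish on $Y$, so $W=1$ there. The last claim follows from~\eqref{eq:pair}.
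\end{proof}

\begin{lemma}\label{lem:scale}
Let $0<h\le\ell\le1$, let $Y\subset\mathbb T$ have $O(1/\ell)$ points, and put $\mathfrak d(\theta)=\min\{\ell,h+\operatorname{dist}(\theta,Y)\}$. Suppose that $|\partial^jG|\lesssim\mathfrak d^{\sigma-j}$ for $0\le j\le N$.
\begin{enumerate}
\item[(i)] If $\sigma=s$, then $\|G\|_s\lesssim1$.
\item[(ii)] If $\sigma=s-1$ and $X\gtrsim1/\ell$, the modes of order at most $X$ contribute $O(\ell^{-1}\min\{X,1/h\})$ to $\|G\|_s^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $h\le\lambda\le\ell$, use a smooth cutoff at distance $\lambda$ from $Y$ to write $G=G_1+G_2$, with $G_1$ supported near $Y$. Since $\sigma\ge0$ and $N>\sigma+1$,
\[
\|G_1\|_0^2\lesssim\lambda^{2\sigma+1}/\ell,\qquad\|\partial^NG_2\|_0^2\lesssim\lambda^{2\sigma+1-2N}/\ell .
\]
The modes of order between $1/\lambda$ and $2/\lambda$ therefore contribute $O(\lambda^{2\sigma+1-2s}/\ell)$. The modes below $1/\ell$ obey this bound with $\lambda=\ell$, since $|G|\lesssim\ell^\sigma$. The modes above $1/h$ obey it with $\lambda=h$, since $\|\partial^NG\|_0^2\lesssim h^{2\sigma+1-2N}/\ell$. Sum over dyadic $\lambda$.
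\end{proof}

We denote by $\Pi_X$ the de la Vall\'ee Poussin mean. Its multipliers lie in $[0,1]$, it preserves the modes of order at most $X$, and it removes those of order at least $2X$. It is uniformly bounded on $L^\infty(\mathbb T)$, and Jackson's inequality gives
\begin{equation}\label{eq:jackson}
\|\partial^j(G-\Pi_XG)\|_{L^\infty}\lesssim X^{j-N}\|\partial^NG\|_{L^\infty},\qquad0\le j\le N .
\end{equation}

\subsection{Targets and fronts}\label{sec:fronts}

We use a localized form of the Wiener--Hopf factorization $|\xi|^{2s}=(\ii\xi)^s(-\ii\xi)^s$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi=1$ on $[-\frac12,\frac12]$. For $\ell>0$, define a function and a distribution by
\[
\varphi_\ell(x)=\chi(x/\ell)\frac{x_+^{s-1}}{\Gamma(s)},\qquad
\Psi_\ell=(-\partial_x)^N\Big(\chi(x/\ell)\frac{(-x)_+^{N-s-1}}{\Gamma(N-s)}\Big).
\]
They are supported in $[0,\ell]$ and $[-\ell,0]$, respectively. For $\ell=1$, the parts removed by the cutoff are smooth with integrable derivatives of all high orders. Hence $\hat\varphi_1-(\ii\xi)^{-s}$ and $\hat\Psi_1-(-\ii\xi)^s$ decrease rapidly as $|\xi|\to\infty$, and $|\hat\Psi_1|\lesssim\min\{|\xi|^N,|\xi|^s\}$. By scaling, for $\ell\le1$,
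\begin{equation}\label{eq:symbol}
\big||\xi|^s\hat\varphi_\ell-|\xi|^{-s}\hat\Psi_\ell\big|+\sum_{j=1}^m|\xi|^{-s-j}|\hat\Psi_\ell|\lesssim(1+\ell|\xi|)^{-1}.
\end{equation}
Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$, and let $\psi_h(x)=\psi(x/h)$, which has integral $h$. For $h\le\ell$ and $0\le j\le N$,
\begin{equation}\label{eq:pointwise}
|(\varphi_\ell*\psi_h)^{(j)}(x)|\lesssim h(h+|x|)^{s-1-j},\qquad|(\Psi_\ell*\psi_h)(x)|\lesssim h(h+|x|)^{-s-1}.
\end{equation}
To see this, put all derivatives on $\psi_h$ when $|x|\le2h$, and on the other factor otherwise.

Take $J=[R/8,R/4]$, and let $M\ge8D_0$ be a multiple of $32$. Fix a smooth even function $Z$ on $\mathbb T$ with mean one that vanishes on $[-\pi/2,\pi/2]$. Consider the points $t_\nu=t(2\pi\nu/M)$ with $\pi/3\le2\pi\nu/M\le2\pi/3$. We put $\ell=c_0/M$, where the constant $c_0\le1$ is so small that the intervals $[t_\nu-3\ell,t_\nu+3\ell]$ are disjoint, lie in $t([\pi/4,3\pi/4])$, and $Z(M\theta)=0$ on them. Their number is comparable to $1/\ell$. For $|q_\nu|\le1$ and every interval $I$ of length $1/\ell$, the Bessel inequality for separated exponentials gives
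\begin{equation}\label{eq:bessel}
\int_I\Big|\sum_\nu q_\nu e^{-\ii\xi t_\nu}\Big|^2d\xi\lesssim\ell^{-2}.
\end{equation}
The neurons behind the fronts $t_\nu+\tau$ form the set
\[
\D_\tau=\Big\{\pm g_{\omega,t}:\omega\in S,\ t\in\bigcup_\nu[t_\nu-\ell,t_\nu+\tau]\Big\}.
\]

Fix $A\in C_c^\infty(-5,5)$ with $A\ge0$ on $[0,\infty)$, $A\ge1$ on $[3,4]$, and vanishing moments of all orders below $N$. The moments can be adjusted on the negative axis. For $0<\kappa\le1/10$, the target is
\begin{equation}\label{eq:target}
u=\T a_u,\qquad a_u(\omega,t)=(\kappa\ell)^{-s}\sum_\nu A\Big(\frac{t-t_\nu}{\kappa\ell}\Big).
\end{equation}
It is an average of smooth ridge functions, and hence smooth. For $0\le j\le m$ we have $|\xi|^{-s-j}|\hat A(\xi)|\lesssim(1+|\xi|)^{-1}$, so~\eqref{eq:bessel} gives $[a_u]^2_{-s-j}\lesssim\kappa^2\sum_{i\in\mathbb Z}(1+\kappa|i|)^{-2}\lesssim\kappa$. Consequently,
\begin{equation}\label{eq:unorm}
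\|u\|\lesssim\sqrt\kappa,\qquad\|u\|_{\KD}\lesssim\kappa^{1-s}\ell^{-s}.
\end{equation}

\begin{proposition}\label{prop:front}
There are constants $c_1,c_2,C_1>0$, independent of $\kappa$ and $M$, with the following property. Let $\G\subset\D$ satisfy $|\G|\le c_2\kappa\ell^{-d}$. For $0\le\tau\le\kappa\ell$ and $0<h\le\kappa\ell$ there are functions $z_{\tau,h}\in V$ such that:
\begin{enumerate}
\item[(i)] $(z_{\tau,h},g)_m=0$ for $g\in\G\cup\D_\tau$, and also for $g=g_{\omega,t}$ with $t>R/4$.
\item[(ii)] $(u,z_{\tau,h})_m\ge c_1h/\ell$ and $|z_{\tau,h}|_m^2\le C_1h/\ell$.
\item[(iii)] For every $r\in V$,
\[
|(r,z_{\tau,h})_m|\le C_1\frac h\ell\Big(h^{-s}\max_{g\in\D_{\tau+h}}|\langle r,g\rangle|+\|r\|\Big).
\]
\item[(iv)] Let $0<\eta<1$ and $h\le\eta/M$. Let $\tau_1,\dots,\tau_I\in[0,\kappa\ell]$ be $h$-separated, and let $\G'\subset\D$ be finite. Then there are $z_i'\in V$ with $(z_{\tau_i,h}-z_i',g)_m=0$ for all $g\in\G'$ and
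\[
\sum_{i=1}^I|z_i'|_m^2\le C_1\eta\,\frac{Ih}\ell+C_\eta|\G'|h^d ,
\]
where $C_\eta$ depends in addition only on $\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $W$ be given by Lemma~\ref{lem:W} for $\G$ and $D=M/32$. Define
\[
\Phi_\nu(t)=(\varphi_\ell*\psi_h)(t-t_\nu-\tau),\qquad F(\theta)=\frac1{\rho(\theta)}\sum_\nu\Phi_\nu(t(\theta)),\qquad
G=(1-W)\big(F-Z(M\theta)\,\Pi_{M/4}F\big).
\]
The function $\Phi_\nu$ is nonnegative and supported in $(t_\nu+\tau,t_\nu+2\ell)$. The nonzero modes of $Z(M\theta)$ are multiples of $M$, so the last factor of $G$ has no mode of order at most $M/4$. Thus $G$ has degree at most $M/16$ in $\omega$ and no mode of order at most $3M/16$. It is admissible, and we put $z_{\tau,h}=z_G$.

Let $\mathfrak d$ be as in Lemma~\ref{lem:scale}, where $Y$ is the preimage in $\mathbb T$ of the fronts $t_\nu+\tau$. On the support of $\Phi_\nu$ we have $\mathfrak d\asymp h+|t-t_\nu-\tau|$, and on the support of $Z(M\theta)$ we have $\mathfrak d\asymp\ell$. Bernstein's inequality gives $|\partial^jW|\lesssim\ell^{-j}$ and $|\partial^j\Pi_{M/4}F|\lesssim h\ell^{s-1-j}$. Together with~\eqref{eq:pointwise}, this yields
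\begin{equation}\label{eq:Gbound}
|\partial^jG|\lesssim h\,\mathfrak d^{s-1-j},\qquad0\le j\le N .
\end{equation}

\emph{Proof of (i).} On $[t_\nu-3\ell,t_\nu+3\ell]$ we have $f_G=(1-W)\Phi_\nu$, and $f_G=0$ outside $J$. The claim follows from~\eqref{eq:pair} and Lemma~\ref{lem:W}.

\emph{Proof of (ii).} The norm bound follows from~\eqref{eq:Gbound} and Lemma~\ref{lem:scale}(ii). Next, $(u,z_G)_m=\iint a_uf_G$, and the integrand is nonnegative. The set of $t$ with $t-t_\nu\in[3\kappa\ell,4\kappa\ell]$ for some $\nu$ has measure comparable to $\kappa$. On this set, $a_uf_G\gtrsim(1-W)h/(\kappa\ell)$. Since $\iint W\lesssim c_2\kappa$, the lower bound holds if $c_2$ is small.

\emph{Proof of (iii).} Let $q_\nu(\omega)$ be the value of $1-W$ at the front $t_\nu+\tau$, and put
\[
a(\omega,t)=\sum_\nu q_\nu(\omega)(\Psi_\ell*\psi_h)(t-t_\nu-\tau).
\]
This is a density supported on the parameters of $\D_{\tau+h}$, and $\|a\|_{L^1}\lesssim h^{1-s}/\ell$ by~\eqref{eq:pointwise}. From $|\hat\psi_h|\le h$, \eqref{eq:symbol} and~\eqref{eq:bessel}, we obtain
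\[
\Big[\sum_\nu q_\nu\Phi_\nu-|\partial|^{-2s}a\Big]_s+\sum_{j=1}^m[a]_{-s-j}\lesssim h/\ell .
\]
Furthermore, $f_G-\sum_\nu q_\nu\Phi_\nu=f_{G'}$ with the profile
\[
G'=\rho^{-1}\sum_\nu(1-W-q_\nu)\Phi_\nu-(1-W)Z(M\theta)\,\Pi_{M/4}F .
\]
On the support of $\Phi_\nu$ we have $|\partial^j(1-W-q_\nu)|\lesssim\mathfrak d^{1-j}/\ell$ for $0\le j\le N$. Hence $|\partial^jG'|\lesssim(h/\ell)\mathfrak d^{s-j}$. Lemma~\ref{lem:scale}(i) and~\eqref{eq:transfer} give $[f_{G'}]_s\lesssim h/\ell$. Now apply~\eqref{eq:basic}.

\emph{Proof of (iv).} Let $G_i$ be the profile for $\tau_i$. Put $X=\lfloor\eta/h\rfloor\ge M$ and $G_i^+=G_i-\Pi_XG_i$. Let $W'$ be given by Lemma~\ref{lem:W} for $\G'$ and $D=\lfloor X/16\rfloor$. The profile $(1-W')G_i^+$ has degree at most $X/4$ in $\omega$ and no mode of order at most $7X/8$. It is therefore admissible, and its test function annihilates $\G'$. Let $z_i'$ be the test function of
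\[
G_i-(1-W')G_i^+=\Pi_XG_i+W'G_i^+ .
\]
By Lemma~\ref{lem:scale}(ii), $\|\Pi_XG_i\|_s^2\lesssim h^2X/\ell\le\eta h/\ell$.

All the fronts $t_\nu+\tau_i$ are $h$-separated and $I\lesssim\ell/h$, so~\eqref{eq:Gbound} gives $\sum_i|\partial^NG_i|\lesssim h^{s-N}$. Applying~\eqref{eq:jackson} to all sums $\sum_i\pm G_i$, we find that $\sum_i|\partial^jG_i^+|\le C_\eta h^{s-j}$ pointwise for $0\le j\le N$. Also, $\|\partial^jW'\|_0\le h^{-j}\|W'\|_0$. The Leibniz rule now gives
\[
\sum_i\|W'G_i^+\|_s^2\lesssim h^{-2s}\sum_i\Big(\|W'G_i^+\|_0^2+h^{2N}\|\partial^N(W'G_i^+)\|_0^2\Big)\le C_\eta\|W'\|_0^2 .
\]
Since $\|W'\|_0^2\lesssim\iint W'\lesssim|\G'|X^{-d}$, the proof is complete.
\end{proof}

\section{Analysis of weak parameters}\label{sec:analysis}

We first fix two constants. By~\eqref{eq:unorm}, we can choose $\kappa$ so that, for every $M$,
\begin{equation}\label{eq:kappa}
\|u\|\le\min\{1,c_1/(4C_1)\}.
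\end{equation}
We then choose $K$ so that the threshold $T=K\ell^s$ satisfies
\begin{equation}\label{eq:T}
(2C_0/T)^p\le\tfrac12c_2\kappa\ell^{-d}.
\end{equation}
From now on, constants may depend on $\kappa$ and $K$. Put $\D'=\{\pm g_{\omega,t}:\omega\in S,\ 3R/8\le t\le3R/4\}$. Testing with $z_{\kappa\ell,\kappa\ell}$ and using Proposition~\ref{prop:front}(i) and (ii), we obtain
\begin{equation}\label{eq:dist}
\operatorname{dist}\big(u,\operatorname{span}(\G\cup\D_{\kappa\ell}\cup\D')\big)\ge c_3:=c_1\sqrt{\kappa/C_1}\qquad\text{whenever }|\G|\le c_2\kappa\ell^{-d}.
\end{equation}
Since $\|u\|_{\KD}\lesssim\ell^{-s}$, it remains to keep all but $c_2\kappa\ell^{-d}$ of the selected neurons in $\D_{\kappa\ell}\cup\D'$, with $\ell$ as large as possible.

\subsection{Function approximation}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We shall choose a small constant $\eta\in(0,1)$, and then a small constant $\varepsilon>0$. Let $M\ge8D_0$ be the smallest multiple of $32$ with $\Theta_n\ell^d\le\varepsilon$, and let $u$ be the target~\eqref{eq:target}. Let $h_j$ be the smallest number in $2^{\mathbb Z}$ such that
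\begin{equation}\label{eq:hj}
h_j^s\ge4C_1\gamma_jT/c_1 .
\end{equation}
The sequence $(h_j)$ is nonincreasing, and
\begin{equation}\label{eq:volume}
\sum_{j\le n}h_j^d\lesssim\Theta_n\ell^d\le\varepsilon .
\end{equation}
Put $h_*=\min\{\kappa\ell/4,\eta/M\}$. The ratio $h_*/\ell$ does not depend on $M$.

\emph{The realization.} Write $r_j=u-u_j$, and start with $\tau=0$. At step $j\le n$, proceed as follows.
\begin{enumerate}
\item[(a)] If $h_j>h_*$ or $\max_{g\in\D}|\langle r_{j-1},g\rangle|>T$, select an exact maximizer. We call this neuron \emph{exceptional}.
\item[(b)] Otherwise, select any $g_j\in\D_\tau$ with $|\langle r_{j-1},g_j\rangle|\ge\gamma_jT$. If there is none, \emph{advance} the fronts by replacing $\tau$ with $\tau+h_j$, and try again. \emph{Abort} as soon as $\tau>\kappa\ell$.
\end{enumerate}
Every selection satisfies~\eqref{eq:weak}. By~\eqref{eq:volume}, at most $C\varepsilon h_*^{-d}$ indices $j\le n$ have $h_j>h_*$. If $\varepsilon$ is small in terms of $\eta$, Lemma~\ref{lem:count} and~\eqref{eq:T} therefore show that the set $\G$ of all exceptional neurons satisfies $|\G|\le c_2\kappa\ell^{-d}$. The procedure does not refer to the test functions, so we may apply Proposition~\ref{prop:front} with this set $\G$.

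\emph{The procedure does not abort.} Suppose that it does. Number the finitely many advances in order. Let the $i$th occur during step $j_i$ and start from $\tau_i\le\kappa\ell$, and put
\[
h^{(i)}=h_{j_i},\qquad r^{(i)}=r_{j_i-1},\qquad z_i=z_{\tau_i,h^{(i)}} .
\]
Call $i$ \emph{regular} if there is a next advance and $h^{(i+1)}=h^{(i)}$. The other advances have distinct dyadic lengths, whose sum is at most $2h_*\le\kappa\ell/2$. Hence
\begin{equation}\label{eq:length}
\kappa\ell/2\le\sum_{i\text{ regular}}h^{(i)}\le\kappa\ell .
\end{equation}

Let $i$ be regular. All neurons selected before the $i$th advance lie in $\G\cup\D_{\tau_i}$. By Proposition~\ref{prop:front}(i) and (ii),
\[
(r^{(i)},z_i)_m=(u,z_i)_m\ge c_1h^{(i)}/\ell .
\]
The next advance occurs because $|\langle r^{(i+1)},g\rangle|<\gamma_{j_{i+1}}T$ for all $g\in\D_{\tau_i+h^{(i)}}$. Since $\|r^{(i+1)}\|\le\|u\|$, Proposition~\ref{prop:front}(iii), \eqref{eq:kappa} and~\eqref{eq:hj} give $|(r^{(i+1)},z_i)_m|\le c_1h^{(i)}/(2\ell)$. The increments $w_i=r^{(i)}-r^{(i+1)}$ therefore satisfy
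\begin{equation}\label{eq:signal}
\sum_{i\text{ regular}}(w_i,z_i)_m\ge c_1\kappa/4 .
\end{equation}

We now bound this sum from above. The increments are mutually orthogonal in $V$, so $\sum\|w_i\|^2\le\|u\|^2\le1$. For $h\in2^{\mathbb Z}$, let $\G'_h$ be the set of neurons selected at steps $j$ with $h_j\ge h$. If $i$ is regular and $h^{(i)}=h$, then $h_{j_{i+1}}=h$, and hence $w_i\in\operatorname{span}\G'_h$. For each $h$, apply Proposition~\ref{prop:front}(iv) to the regular advances of length $h$ and the set $\G'_h$. This gives $(w_i,z_i)_m=(w_i,z_i')_m$. By~\eqref{eq:volume},
\[
\sum_h|\G_h'|h^d\le\sum_{j\le n}\ \sum_{h\le h_j}h^d\lesssim\varepsilon .
\]
The Cauchy--Schwarz inequality, \eqref{eq:length} and~\eqref{eq:signal} now yield
\[
(c_1\kappa/4)^2\le\sum_{i\text{ regular}}|z_i'|_m^2\le C_1\eta\kappa+C_\eta'\varepsilon .
\]
This is a contradiction if first $\eta$ and then $\varepsilon$ are chosen small enough. Both choices are independent of $n$ and $(\gamma_j)$.

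\emph{Conclusion.} All neurons selected at steps $j\le n$ lie in $\G\cup\D_{\kappa\ell}$, so $\|u-u_j\|\ge c_3$ by~\eqref{eq:dist}. The minimality of $M$ gives $\|u\|_{\KD}\lesssim\ell^{-s}\lesssim\Theta_n^{1/p}$. If $n$ is finite, we continue the realization with exact maximizers.
\end{proof}

\subsection{Convex optimization}

For Theorem~\ref{thm:convex}, we add to $u$ a small lacunary perturbation that supplies acceptable neurons in $\D'$. We then absorb the perturbation into the energy. In this subsection, $t(\theta)$, $f_G$ and $z_G$ refer to the second interval $J'=[R/2,5R/8]$, while $u$ is still given by~\eqref{eq:target}.

Let $X_i=4^i$, and let $a_i=f_{X_i^s\cos(X_i\theta)}$ for $i\ge i_0$. These are densities if $i_0$ is large. For a nonnegative square summable sequence $(\varepsilon_i)$, put
\[
y=\sum_{i\ge i_0}\varepsilon_i\T a_i,\qquad\tilde u=u+y .
\]

\begin{lemma}\label{lem:noise}
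There are constants $c_4,c_5,C_4>0$ such that the following holds for all sufficiently large $i_0$. The series converges in $V$, and $\|y\|^2\lesssim\sum\varepsilon_i^2$. Suppose that $\|y\|\le1$ and $C_4/X_i\le\varepsilon_i\le1$ for all $i\ge i_0$. If $i\ge i_0$ and $r$ is the residual of the orthogonal projection of $\tilde u$ onto the span of at most $c_4X_i^d$ elements of $\D$, then
\[
\max_{g\in\D'}|\langle r,g\rangle|\ge c_5\varepsilon_iX_i^{-s}.
\]
\end{lemma}
\begin{proof}
The map $v\mapsto v(t(\theta))\sin^{2N+2}\theta$ is bounded from $H^\sigma(\R)$ to $H^\sigma(\mathbb T)$ for $\sigma=0$ and $\sigma=N$, and hence for $\sigma=s$. By duality, every finite sum $a=\sum\varepsilon_ia_i$ satisfies $\|a\|_{H^{-s}(\R)}^2\lesssim\sum\varepsilon_i^2$. The fixed support and the vanishing moments give $|\hat a(\xi)|\lesssim|\xi|^N\|a\|_{H^{-s}}$ for $|\xi|\le1$. Thus $[a]_{-s-j}\lesssim\|a\|_{H^{-s}}$ for $0\le j\le m$, and Lemma~\ref{lem:radon} proves the first claim.

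Let $X=X_i$, and let $W$ be given by Lemma~\ref{lem:W} for the given neurons and $D=X/16$. The profile $G=X^{-s}(1-W)\cos X\theta$ has all its modes between $7X/8$ and $9X/8$, and it is admissible. Since $a_u$ vanishes on $J'$, we have $(r,z_G)_m=(y,z_G)_m$. Therefore
\[
(r,z_G)_m=\frac{R_0}2\sum_{l\ge i_0}\varepsilon_l\Big(\frac{X_l}X\Big)^s\int_S\int_{\mathbb T}|\sin\theta|^{4N+3}(1-W)\cos X\theta\,\cos X_l\theta\,d\theta\,d\omega .
\]
For $l=i$, the integral is bounded below if $c_4$ is small. For $l\ne i$, the bounded function $(1-W)\cos X\theta\cos X_l\theta$ has no mode of order below $\frac12\max\{X,X_l\}$, so the integral is $O(\max\{X,X_l\}^{-N})$. Hence $(r,z_G)_m\ge c\varepsilon_i-C/X$.

Next, define $a$ by $\hat a=|\hat\Psi_{R/8}|^2\hat f_G$. It is the convolution of $f_G$ with $\Psi_{R/8}$ and its reflection, so it is a density supported on the parameters of $\D'$. By the properties of $\hat\Psi_1$ and~\eqref{eq:transfer},
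\[
\|a\|_{L^1}\lesssim[f_G]_{2s}\lesssim X^s,\qquad
[f_G-|\partial|^{-2s}a]_s+\sum_{j=1}^m[a]_{-s-j}\lesssim[f_G]_0+[f_G]_{s-1}\lesssim X^{-1}.
\]
As $\|r\|\le2$, \eqref{eq:basic} gives $|(r,z_G)_m|\lesssim X^s\max_{\D'}|\langle r,g\rangle|+X^{-1}$. Comparing the two bounds proves the lemma if $C_4$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $n_i=\lfloor c_4X_i^d\rfloor$, and take $i_0$ so large that $n_{i_0-2}\ge1$. With $\gamma_j$ replaced by $0$ for $j>n$, put
\[
\varepsilon_i=c_5^{-1}TX_i^s\gamma_{n_{i-1}}+C_4/X_i,\qquad i\ge i_0 .
\]
Since $2s/d=1+2\alpha$, monotonicity gives $X_i^{2s}\gamma_{n_{i-1}}^2\lesssim\sum_{n_{i-2}<j\le n_{i-1}}\gamma_j^2j^{2\alpha}$. Consequently,
\[
\|y\|^2\lesssim\sum_i\varepsilon_i^2\lesssim\ell^{2s}\Lambda_n+X_{i_0}^{-2}.
\]
Let $0<\delta'\le\min\{1,c_3/2\}$ be specified below in terms of $\delta$. We choose first $i_0$ and then $M$ so that
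\[
\|y\|\le\delta',\qquad\sup_i\varepsilon_i\le1,\qquad n_{i_0-1}\le\tfrac12c_2\kappa\ell^{-d},\qquad\ell^{-2s}\le C_{\delta}\Lambda_n .
\]

We run WOGA with target $\tilde u$ and residuals $r_j=\tilde u-u_j$. At step $j\le n$, we select an exact maximizer if $j\le n_{i_0-1}$ or $\max_{\D}|\langle r_{j-1},g\rangle|>T$. By Lemma~\ref{lem:count} and~\eqref{eq:T}, this happens at most $c_2\kappa\ell^{-d}$ times. At any other step, $n_{i-1}<j\le n_i$ for some $i\ge i_0$. Lemma~\ref{lem:noise} then provides $g_j\in\D'$ with
\[
|\langle r_{j-1},g_j\rangle|\ge T\gamma_{n_{i-1}}\ge\gamma_jT ,
\]
and this choice satisfies~\eqref{eq:weak}. By~\eqref{eq:dist}, $\|u-u_j\|\ge c_3$ and $\|\tilde u-u_j\|\ge c_3/2$ for $0\le j\le n$.

Finally, fix a smooth function $\zeta$ that equals $0$ on $[0,c_3/4]$ and $1$ on $[c_3/2,\infty)$, and define
\[
E(v)=\tfrac12\|v-u\|^2-\zeta(\|v-u\|)\,\langle y,v-u\rangle .
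\]
The Hessian of the second term has norm at most $C\|y\|$, which is at most $\delta$ if $\delta'$ is small. Thus $E$ is $(1-\delta)$-strongly convex and $(1+\delta)$-smooth. Since $\nabla E(u)=0$, its minimizer is $u$. For $\|v-u\|>c_3/2$ we have $\nabla E(v)=v-\tilde u$. Hence $\nabla E(u_j)=-r_j\perp H_j$ for $0\le j\le n$, so the same neurons and iterates form a realization of WOGA for $E$ up to step $n$. Since $\|u-u_j\|\ge c_3$ and $\|u\|^2_{\KD}\lesssim\ell^{-2s}\le C_\delta\Lambda_n$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the $\operatorname{ReLU}^k$ dictionary and nonincreasing weak parameters, the sum $\sum\gamma_j^2j^{2\alpha}$ determines both the worst-case rate of WOGA for smooth convex energies with minimizers in the variation space and its convergence on all of $H^m(\Omega)$. For constant parameters, and for powers $j^{-\beta}$ below the threshold, the estimate of Xu and Xu has the optimal order already for smooth targets in function approximation. A better order for an inexact greedy method must therefore use more about the selected neurons than~\eqref{eq:weak}. We have not closed the logarithmic gap of Remark~\ref{rem:scope} for function approximation, and we have not treated sequences that are not monotone.

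\end{document}
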